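# A SHARP SMALL BALL LAW AND UNIVERSAL APPROXIMATION FOR STATIONARY ERGODIC MARTINGALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a non-zero real or Hilbert space valued martingale with stationary ergodic differences in $L_p$, $1\le p\le 2$. We prove that the probability that $S_n$ is negligible compared with its square function is at most $2/p-1$ in logarithmic average over $n$. This constant is attained. Hence, for $1<p<2$, the variance is finite as soon as $S_n/\sqrt n$ is bounded in probability along a set of upper logarithmic density greater than $2/p-1$, and density equal to $2/p-1$ is not enough.

At $p=1$ we prove a universal approximation theorem. The partial sums of every centered integrable stationary ergodic sequence in a separable Banach space can be approximated, on an extension of the probability space, by a martingale with stationary ergodic differences. The maximal error up to time $n$ is $o(b_n)$ in probability, for any prescribed $b_n\to\infty$.

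For stationary ergodic differences with a moment of order $p>1$ in a separable Banach space, tightness alone implies the Central Limit Theorem. The Central Limit Theorem implies the invariance principle for all such sequences if and only if the space has cotype 2.

## 1. Notation. Statement of the problem.

We work with the following objects.

**A.** A real separable Banach space $(B,\|\cdot\|)$ with dual $B^*$.

**B.** A probability space $(\Omega,\mathcal F,\mathbf P)$ with an invertible, measure preserving, ergodic map $\theta$. A sequence is called *stationary* if $f_k=f_0\circ\theta^k$, $k\in\mathbb Z$. Thus *all stationary sequences below are ergodic.*

**C.** An increasing filtration $\mathcal F_k=\theta^{-k}\mathcal F_0$.

**D.** A stationary sequence $(\xi_k)$ of $B$-valued martingale differences (m.d.). This means that $\xi_k$ is $\mathcal F_k$-measurable, $\mathbf E\|\xi_k\|<\infty$ and $\mathbf E(\xi_k\mid\mathcal F_{k-1})=0$.

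Every one-sided stationary ergodic m.d. sequence has a version of this form. In existence statements, **B** and **C** are part of the construction. Put $S_n(f)=f_1+\dots+f_n$ and
$$
S_n=S_n(\xi),\qquad \eta_n=n^{-1/2}S_n,\qquad Q_n=\Big(\sum_{k=1}^n\|\xi_k\|^2\Big)^{1/2}.
$$

**Definition 1.1.** The martingale satisfies the *Central Limit Theorem* (CLT) if $\eta_n$ converges in distribution in $B$ to a centered Gaussian vector. It satisfies the *invariance principle* if the polygonal lines through $(k/n,\,S_k/\sqrt n)$, $0\le k\le n$, converge in distribution in $C([0,1],B)$ to a Brownian motion. The vector $\xi_0$ is *pregaussian* if there is a centered Gaussian vector $G$ in $B$ with
$$
\mathbf E\,b^*(G)^2=\mathbf E\,b^*(\xi_0)^2,\qquad b^*\in B^*. \tag{1.1}
$$

**Definition 1.2.** The *upper logarithmic average* of a bounded sequence $(c_n)$ is
$$
\overline{\operatorname{av}}\;c_n=\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{c_n}{n}.
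$$
The *upper logarithmic density* of a set $\Lambda\subset\mathbb N$ is $\overline{\operatorname{dens}}\,\Lambda=\overline{\operatorname{av}}\;\mathbf 1_\Lambda(n)$.

Sirota [15], following Bae, Jun and Levental [1], gives entropy conditions for the martingale CLT in a space $C(X)$ of continuous functions. That paper assumes in advance that a Gaussian limit exists and that all $b^*(\eta_n)$ converge to it. It also identifies the covariance of the limit, by a formula which in the stationary case is (1.1). Only tightness is then left to prove. We study the opposite question.

**What does tightness of $\eta_n$, or the CLT itself, force on a stationary martingale?**

For independent identically distributed real summands the answer is classical: infinite variance implies $|\eta_n|\to\infty$ in probability, see [7]. For martingales, infinite variance means $Q_n/\sqrt n\to\infty$, so one has to know how often $S_n$ can be much smaller than $Q_n$. Burkholder's inequality [4] does not decide this. It controls $Q_n$ by the mean of $|S_n|$, and that mean may be carried by a rare event.

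Section 2 gives the exact answer for real or Hilbert space valued differences in $L_p$, $1\le p\le2$: this can happen on a proportion $2/p-1$ of the logarithmic time scale, and on no more. Section 3 treats $p=1$, where a martingale can imitate the partial sums of any centered integrable stationary sequence. Section 4 draws the consequences for Banach spaces when $p>1$.

The real CLT under finite variance is due to Billingsley [2] and Ibragimov [11]. Cuny [6] proved the invariance principle for square integrable pregaussian differences in 2-smooth spaces and in spaces of cotype 2. In the converse direction, Esseen and Janson [8] obtain finite variance from the moment bound $\mathbf E|S_n|=O(\sqrt n)$. Burkholder and Gundy [5] compare the maximal function with the square function below $L_1$, under a regularity condition on the conditional laws of the differences. Recently Brown, Rosenthal and Zhou [3] recovered a square integrable martingale from tightness alone, for additive functionals of a class of Markov chains. We assume no mixing condition, Markov structure or conditional regularity.

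Martingale approximation goes back to Gordin [9]. Criteria for approximation in $L_2$ are given in [10] and [16], and many stationary sequences fail them.

## 2. The small ball law and the converse of the CLT.

In this section $B$ is a Hilbert space, for instance $\mathbb R$.

We begin with estimates for a single martingale. The first inequality in (2.2) is Burkholder's [4], and the second is a weak form of an inequality of Lépingle [14]. We include the short proof.

**Lemma 2.1.** *Let $(Y_i,\mathcal G_i)_{0\le i\le M}$ be a martingale in $B$ with $\mathbf E\|Y_M\|\le1$. Put $d_i=Y_i-Y_{i-1}$ and $u_i=\mathbf E(\|d_i\|\mid\mathcal G_{i-1})$. Then*
$$
\mathbf E\sum_{i=1}^M u_i\,\mathbf 1\{\|Y_{i-1}\|\le 1/M\}\le3, \tag{2.1}
$$
*and for every $\lambda>0$*
$$
\mathbf P\Big(\sum_{i=1}^M\|d_i\|^2>\lambda^2\Big)\le\frac9\lambda,\qquad
\mathbf P\Big(\sum_{i=1}^M u_i^2>\lambda^2\Big)\le\frac9\lambda. \tag{2.2}
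$$

**Proof.**

**1.** The variables $e_i=\mathbf E(\|Y_i\|\mid\mathcal G_{i-1})-\|Y_{i-1}\|$ are non-negative, and $\mathbf E\sum e_i\le1$. Since $u_i\le e_i+2\|Y_{i-1}\|$, we get (2.1).

**2.** Let $\phi(x)=\|x\|^2$ for $\|x\|\le2\lambda$ and $\phi(x)=4\lambda\|x\|-4\lambda^2$ otherwise. This function is convex, has a bounded gradient, and satisfies $0\le\phi(x)\le4\lambda\|x\|$. Put
$$
\Delta(x,y)=\phi(x+y)-\phi(x)-\langle\nabla\phi(x),y\rangle\ge0 .
$$
Let $\|x\|\le\lambda$. Then $\Delta(x,y)=\|y\|^2$ for $\|y\|\le\lambda$. By convexity in $y$, $\Delta(x,y)\ge\lambda\|y\|$ for $\|y\|\ge\lambda$. So $\Delta(x,y)\ge\lambda^2\omega(\|y\|/\lambda)$, where $\omega(t)=t^2/(1+t)$.

The martingale property gives $\sum_i\mathbf E\Delta(Y_{i-1},d_i)\le\mathbf E\phi(Y_M)\le4\lambda$. Hence
$$
\mathbf E\sum_{i=1}^M\mathbf 1\{\|Y_{i-1}\|\le\lambda\}\,\omega(\|d_i\|/\lambda)\le4/\lambda .
$$
As $\omega$ is convex, the same holds with $u_i$ in place of $\|d_i\|$.

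For non-negative numbers, $\sum t_i^2>1$ implies $\sum\omega(t_i)\ge1/2$. Also $\mathbf P(\max_i\|Y_i\|>\lambda)\le1/\lambda$ by Doob's inequality. Markov's inequality now bounds both probabilities in (2.2) by $8/\lambda+1/\lambda$. $\square$

**Theorem 2.1.** (Small ball law.) *Let $(\xi_k)$ be a stationary m.d. sequence in a Hilbert space, not almost surely zero. For every integer $M\ge2$, as $N\to\infty$,*
$$
\sum_{n=1}^N\frac1n\,\mathbf P\Big(\|S_n\|\le\frac{Q_n}{M^2}\Big)\le2\log\frac{\mathbf E\|S_N\|}{\sqrt N}+\frac{16\log N}{\log M}+O(1), \tag{2.3}
$$
*where $O(1)$ may depend on $M$ and on the sequence. If $\mathbf E\|\xi_0\|^p<\infty$ with $1\le p\le2$, then*
$$
\lim_{\varepsilon\downarrow0}\ \overline{\operatorname{av}}\;\mathbf P(\|S_n\|\le\varepsilon Q_n)\le\frac2p-1. \tag{2.4}
$$

The idea is to follow the expected logarithm of the conditional mean of $\|S_n\|$. As a function of $\log n$, it grows with slope at least $1/2$ on all long ranges of scales. Where the martingale stays near zero, it grows with slope $1$. Its overall slope is at most $1/p$. So the proportion $\kappa$ of the latter scales satisfies $(1+\kappa)/2\le1/p$.

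**Proof.**

**0.** Put
$$
r_n=1+\mathbf E(\|S_n\|\mid\mathcal F_0),\qquad L(n)=\mathbf E\log r_n,\qquad \pi_n=\mathbf P(\|S_n\|\le Q_n/M^2).
$$
The sequences $r_n$ and $L(n)$ are non-decreasing. Since $\mathbf E\|S_n\|\ge\mathbf E\|\xi_1\|>0$, Jensen's inequality gives
$$
0\le L(n)\le\log\mathbf E\|S_n\|+O(1)\le\log n+O(1). \tag{2.5}
$$
Lemma 2.1, applied to the martingale $(S_i/r_n)_{0\le i\le n}$, gives
$$
\mathbf P(Q_n>\lambda r_n)\le9/\lambda. \tag{2.6}
$$
By the ergodic theorem $Q_n\to\infty$ almost surely. Therefore $r_n\to\infty$ in probability and $\mathbf E(1/r_n)\to0$.

**1.** Write $r=r_{2Mn}$, and let $n$ be so large that $\mathbf E(M/r)\le1$. Fix $0\le j<n$ and set
$$
k_i=j+in,\qquad Y_i=S_{k_i}/r,\qquad\mathcal G_i=\mathcal F_{k_i},\qquad0\le i\le M.
$$
The variable $r$ is $\mathcal F_0$-measurable and $k_M\le2Mn$, so Lemma 2.1 applies. By stationarity $u_i+1/r=(r_n\circ\theta^{k_{i-1}})/r$. Thus
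$$
\mathbf E\log(u_i+1/r)=L(n)-L(2Mn),\qquad1\le i\le M. \tag{2.7}
$$

Let $Z=\{1\le i\le M:\|Y_{i-1}\|\le1/M\}$. Put $c_i=M$ for $i\in Z$ and $c_i=\sqrt M$ otherwise. By the Cauchy–Schwarz inequality,
$$
\frac1M\sum_{i=1}^Mc_i\Big(u_i+\frac1r\Big)\le\sum_{i\in Z}u_i+\frac Mr+\Big(\sum_{i=1}^Mu_i^2\Big)^{1/2}=:W .
$$
The first two terms of $W$ have total mean at most $4$, by (2.1). Together with (2.2) this gives $\mathbf P(W>\lambda)\le8/\lambda+18/\lambda$. Hence $\mathbf E\log W\le1+\log26$.

By concavity of the logarithm,
$$
\frac{\log M}2\Big(1+\frac{|Z|}M\Big)+\frac1M\sum_{i=1}^M\log\Big(u_i+\frac1r\Big)\le\log W .
$$
Taking expectations and using (2.7), we obtain
$$
L(2Mn)-L(n)\ge\frac{\log M}2\Big(1+\frac{\mathbf E|Z|}M\Big)-1-\log26. \tag{2.8}
$$

**2.** If $k\le2Mn$, $\|S_k\|\le Q_k/M^2$ and $Q_{2Mn}\le Mr$, then $\|S_k\|\le r/M$. So (2.6) gives $\mathbf P(i\in Z)\ge\pi_{k_{i-1}}-9/M$.

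As $j$ and $i$ vary, $k_{i-1}$ takes each of the values $0,\dots,Mn-1$ once. Average (2.8) over $j$. Since $1+\log26+\frac{9\log M}{2M}<6$, we get
$$
L(2Mn)-L(n)\ge\frac{\log M}2\Big(1+\frac1{Mn}\sum_{k=0}^{Mn-1}\pi_k\Big)-6. \tag{2.9}
$$

**3.** For real $t\ge1$ put $L(t)=L(\lfloor t\rfloor)$ and $A(t)=t^{-1}\sum_{1\le k\le t}\pi_k$. By (2.9) and monotonicity, for all $t$ beyond some $t_0$,
$$
L(2Mt)-L(t)\ge\frac{\log M}2\,\big(1+A(Mt)\big)-7 .
$$
Integrate against $dt/t$ over $[t_0,N/(2M)]$. The left side telescopes and is at most $L(N)\log(2M)$. On the right side use $0\le A\le1$ and
$$
\int_1^NA(t)\,\frac{dt}t=\sum_{k=1}^N\pi_k\Big(\frac1k-\frac1N\Big).
$$
The result is
$$
L(N)\log(2M)\ge\frac{\log M}2\Big(\log N+\sum_{k=1}^N\frac{\pi_k}k\Big)-7\log N-O(1).
$$
Now (2.3) follows from (2.5), because $14+2\log2<16$.

**4.** Let $\mu=\mathbf E\|\xi_0\|^p<\infty$. Split $\xi_k$ according to whether $\|\xi_k\|\le h=N^{1/p}$, and center both parts conditionally. Orthogonality for the first part and the triangle inequality for the second give
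$$
\mathbf E\|S_N\|\le(N\mu h^{2-p})^{1/2}+2N\mu h^{1-p}=O(N^{1/p}).
$$
Insert this in (2.3), divide by $\log N$, and let $N\to\infty$ and then $M\to\infty$. This proves (2.4). $\square$

**Corollary 2.1.** (Converse of the CLT.) *Let $(\xi_k)$ be a stationary m.d. sequence in a Hilbert space with $\mathbf E\|\xi_0\|^p<\infty$, $1<p<2$. If $\mathbf E\|\xi_0\|^2=\infty$, then for every $C>0$*
$$
\overline{\operatorname{av}}\;\mathbf P(\|\eta_n\|\le C)\le\frac2p-1. \tag{2.10}
$$
*Consequently, if $\{\eta_n:n\in\Lambda\}$ is bounded in probability and $\overline{\operatorname{dens}}\,\Lambda>2/p-1$, then $\mathbf E\|\xi_0\|^2<\infty$.*

**Proof.** Under infinite variance, $Q_n/\sqrt n\to\infty$ almost surely. So for each $\varepsilon>0$,
$$
\mathbf P(\|\eta_n\|\le C)\le\mathbf P(\|S_n\|\le\varepsilon Q_n)+o(1), \tag{2.11}
$$
and (2.10) follows from (2.4).

For the second claim, given $\delta>0$, choose $C$ with $\mathbf P(\|\eta_n\|\le C)\ge1-\delta$ on $\Lambda$. Infinite variance would give $(1-\delta)\,\overline{\operatorname{dens}}\,\Lambda\le2/p-1$ for every $\delta$, a contradiction. $\square$

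**Remark 2.1.** Inequality (2.3) needs only the first moment. With (2.11) it yields a gap: if $\eta_n$ is bounded in probability, then either $\mathbf E\|\xi_0\|^2<\infty$ or $\mathbf E\|S_N\|=N^{1-o(1)}$.

**Theorem 2.2.** (Sharpness.) *For every $1<p<2$ there are a real stationary m.d. sequence and a set $\Lambda\subset\mathbb N$ such that*
$$
\mathbf E|\xi_0|^p<\infty,\qquad\mathbf E\xi_0^2=\infty,\qquad\overline{\operatorname{dens}}\,\Lambda=\frac2p-1,
$$
*and $\eta_n\to0$ in probability along $\Lambda$. In particular, equality holds in (2.4) and (2.10).*

**Proof.**

**0.** Put $s=\frac{2-p}{2(p-1)}$, so that $s/(1+s)=2/p-1$. Fix $0<s_g<s$ with $s_g\to s$. All variables below are stationary functions of countably many independent i.i.d. sequences, and $\mathcal F_k$ is generated by their terms up to time $k$. So ergodicity is automatic.

Let $\xi^{(0)}$ be i.i.d. symmetric signs and put $D_0=1$. We construct square integrable m.d. sequences $\xi^{(g)}$ recursively.

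**1.** Let $\xi^{(g-1)}$ have variance $\sigma^2$, and let $D$ be large. Take new independent Bernoulli sequences with
$$
\mathbf P(\gamma_k=1)=1/D,\qquad\mathbf P(\beta_k=1)=D^{-s_g}.
$$
Let
$$
X_k=\sum_{i\le k}\xi_i^{(g-1)}\prod_{l=i+1}^k(1-\gamma_l).
$$
Then $X_k=(1-\gamma_k)X_{k-1}+\xi_k^{(g-1)}$ and $\mathbf EX_k^2=\sigma^2D$. Define
$$
\xi_k^{(g)}=\xi_k^{(g-1)}+\gamma_kX_{k-1}(D^{s_g}\beta_k-1)=X_k-X_{k-1}+D^{s_g}\gamma_k\beta_kX_{k-1}. \tag{2.12}
$$

The first expression shows that $\xi^{(g)}$ is a square integrable m.d. sequence and that
$$
\mathbf E|\xi_0^{(g)}-\xi_0^{(g-1)}|^p\le2\sigma^pD^{-1+p/2+s_g(p-1)}. \tag{2.13}
$$
The exponent of $D$ is negative because $s_g<s$. The second expression gives
$$
\mathbf P\big(|S_n(\xi^{(g)})|>\sqrt n/g\big)\le4g^2\sigma^2D/n+nD^{-1-s_g}. \tag{2.14}
$$
On the set $\Lambda_g=\{n:D\log D\le n\le D^{1+s_g}/\log D\}$, the right side of (2.14) is at most $(4g^2\sigma^2+1)/\log D$.

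Choose $D=D_g\ge2^gD_{g-1}^{1+s}$ so large that this last bound is at most $2^{-g}$ and that (2.13) gives $\|\xi_0^{(g)}-\xi_0^{(g-1)}\|_{L_p}\le2^{-g-1}$.

**2.** The limit $\xi=\lim\xi^{(g)}$ exists in $L_p$ and almost surely. It is an m.d. sequence with $\|\xi_0\|_{L_p}\ge1/2$.

Stage $h$ changes a given term with probability at most $1/D_h$. So for $n\in\Lambda_g$,
$$
\mathbf P\big(S_n\ne S_n(\xi^{(g)})\big)\le\sum_{h>g}n/D_h\le2^{-g}.
$$
Hence $\mathbf P(|\eta_n|>1/g)\le2^{1-g}$ on $\Lambda_g$, and $\eta_n\to0$ in probability along $\Lambda=\bigcup\Lambda_g$. By the Billingsley–Ibragimov theorem the variance must be infinite.

Taking $N=\max\Lambda_g$ in Definition 1.2 shows that $\overline{\operatorname{dens}}\,\Lambda\ge s/(1+s)$. Corollary 2.1 gives the reverse inequality. Equality in (2.10) follows, and by (2.11) so does equality in (2.4). $\square$

**Example 2.1.** Add an independent i.i.d. standard normal sequence to this $\xi$. The resulting differences lie in $L_p$ and have infinite variance. Their normalized sums converge to $N(0,1)$ along a set of upper logarithmic density exactly $2/p-1$.

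## 3. Universal martingale approximation at the level $L_1$.

Now $B$ is an arbitrary separable Banach space. Call $(a_k)$ *predictable* if $a_k$ is $\mathcal F_{k-1}$-measurable.

We need an auxiliary process, which we call *labelled runs*. Let $J\ge2$ and let $T_1,\dots,T_J$ be pairwise coprime positive integers. Consider the Markov chain on the pairs $(j,i)$, $1\le i\le T_j$, with these moves:

- from $(j,i)$ to $(j,i+1)$ when $i<T_j$;
- from $(j,T_j)$ to $(j',1)$ with probability proportional to $1/T_{j'}$.

This chain is irreducible and aperiodic, and its invariant law gives mass $1/(JT_j)$ to each state $(j,i)$. The stationary chain is therefore mixing. It cuts $\mathbb Z$ into runs, and a run with label $j$ has length $T_j$. If $\ell_k$ is the label at time $k$, then
$$
\mathbf P(\ell_k=j)=\frac1J,\qquad\mathbf P(\ell_k=j\text{ for some }0\le k\le n)\le\frac2J\quad\text{if }n\le T_j. \tag{3.1}
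$$

An *extension* will mean a product with at most countably many independent i.i.d. sequences and processes of labelled runs. We adjoin to $\mathcal F_k$ the i.i.d. terms up to time $k$ and the whole trajectories of the runs. The new factor is mixing, so ergodicity is preserved. The m.d. property of the old sequences is preserved by independence.

**Theorem 3.1.** (Universal approximation.) *Let $(f_k)$ be a stationary ergodic sequence in $B$ with $\mathbf E\|f_0\|<\infty$ and $\mathbf Ef_0=0$. Let $0<b_n\to\infty$ and $0<\varepsilon<1$. On an extension, with a suitable filtration, there is a stationary ergodic m.d. sequence $(\xi_k)$ such that $\mathbf P(\xi_0\ne f_0)\le\varepsilon$ and*
$$
\frac1{b_n}\max_{k\le n}\|S_k(\xi)-S_k(f)\|\to0\quad\text{in probability}. \tag{3.2}
$$

Compensating a drift by a rare large jump is a familiar device. In a stationary sequence, however, the jumps eventually occur and become visible. We cancel them in blocks, which leaves a much smaller drift. We also choose their time scale at random among many well separated scales, so that at any given $n$ they are visible with small probability. The next lemma performs one such step.

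**Lemma 3.1.** *Let $(a_k)$ be stationary, predictable, integrable and centered. Let $0<b_n\to\infty$ and $0<\delta<1$. On an extension there are stationary sequences $d,a',X$ with*
$$
a_k=d_k+a'_k+X_k-X_{k-1}, \tag{3.3}
$$
*where $d$ is an m.d. sequence, $a'$ is predictable and centered, and $X$ is bounded. They satisfy*
$$
\mathbf E\|d_0\|\le2\mathbf E\|a_0\|,\quad\mathbf E\|a_0'\|\le2\delta,\quad\mathbf P(d_0\ne a_0)\le2\delta,\quad\mathbf P(a_0'\ne0)\le2\delta, \tag{3.4}
$$
$$
\sup_{n\ge1}\mathbf P\Big(\max_{1\le k\le n}\|X_k-X_0\|>\delta b_n\Big)\le\delta. \tag{3.5}
$$

**Proof.**

**0.** If $a$ is unbounded, replace $a_k$ on $\{\|a_k\|>t\}$ by the constant $\mathbf E(a_0\mid\|a_0\|>t)$. The new sequence is bounded, predictable and centered, and its $L_1$ norm is no larger. For large $t$, the difference has $L_1$ norm at most $\delta$ and is non-zero with probability at most $\delta$. We absorb this difference into $a'$.

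It remains to treat the case $\|a_k\|\le R$, with $\delta$ in place of $2\delta$ in (3.4).

**1.** Adjoin i.i.d. variables $U_k$, uniform on $[0,1]$. Fix an integer $J\ge4/\delta$ and put $n_0=1$. For $j=1,\dots,J$ choose, in this order:

- an integer $h_j\ge4n_{j-1}/\delta$;
- a prime $D_j>h_j$ such that
$$
\mathbf E\Big\|\sum_{k=1}^{D_j}a_kh_j\mathbf 1\{U_k\le1/h_j\}\Big\|\le\delta D_j; \tag{3.6}
$$
- a prime $n_j>D_j$ such that $\delta b_n\ge2Rh_jD_j$ for all $n\ge n_j$.

The choice (3.6) is possible by the mean ergodic theorem for Bochner integrable functions, since the summands are centered.

Adjoin labelled runs with $T_j=n_jD_j$. Cut each run with label $j$ into $n_j$ consecutive *blocks* of length $D_j$.

**2.** Put
$$
z_k=a_kh_{\ell_k}\mathbf 1\{U_k\le1/h_{\ell_k}\},\qquad d_k=a_k-z_k .
$$
Then $d$ is an m.d. sequence. Moreover $\mathbf E\|z_0\|=\mathbf E\|a_0\|$ and $\mathbf P(z_0\ne0)\le1/h_1\le\delta$.

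Let $X_k$ be the sum of the $z_i$ from the beginning of the block containing $k$ up to and including $k$. Let $a'_k=X_{k-1}$ if a block begins at $k$, and $a'_k=0$ otherwise. Then $X_k-X_{k-1}=z_k-a'_k$, which is (3.3). The sequence $X$ is bounded and $a'$ is predictable. By (3.3), $a'$ is centered.

A block with label $j$ ends at a given time with probability $1/(JD_j)$, and the blocks are independent of $(a,U)$. So (3.6) gives $\mathbf E\|a'_0\|\le\delta$. Also $\mathbf P(a_0'\ne0)\le1/D_1\le\delta$. This proves (3.4).

**3.** Given $n$, choose $1\le j\le J+1$ with $n_{j-1}\le n<n_j$, where $n_{J+1}=\infty$. Write
$$
X_k=X_k\mathbf 1\{\ell_k<j\}+X_k\mathbf 1\{\ell_k=j\}+X_k\mathbf 1\{\ell_k>j\}.
$$
We estimate those of the three parts that are present.

The first part has norm at most $Rh_{j-1}D_{j-1}\le\delta b_n/2$.

By (3.1), the second part vanishes throughout $[0,n]$, except with probability at most $2/J\le\delta/2$.

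The third part can change at time $k$ only if $\ell_k>j$ and $z_k\ne0$, or if a block with label greater than $j$ ends at $k-1$. So it is constant on $[0,n]$, except with probability at most $2n/h_{j+1}\le\delta/2$. This proves (3.5). $\square$

**Proof of Theorem 3.1.** Start with $\mathcal F_k=\mathcal F$ for all $k$, so that $a^{(1)}=f$ is predictable. For $g=1,2,\dots$ apply Lemma 3.1 to $a^{(g)}$ with $\delta_g=\varepsilon2^{-g-2}$. Denote the resulting sequences by $d^{(g)}$, $a^{(g+1)}$ and $X^{(g)}$.

By (3.4), the series $\xi=\sum_gd^{(g)}$ converges in $L_1$ and almost surely, and $a^{(g)}\to0$ almost surely. Thus $\xi$ is a stationary m.d. sequence, and
$$
\mathbf P(\xi_0\ne f_0)\le\sum_g\big[\mathbf P(d_0^{(g)}\ne a_0^{(g)})+\mathbf P(a_0^{(g+1)}\ne0)\big]\le\varepsilon .
$$
Summing (3.3) gives
$$
S_k(f)-S_k(\xi)=\sum_g\big(X_k^{(g)}-X_0^{(g)}\big).
$$
Fix $g_0$ and put $\tau=\sum_{g>g_0}\delta_g$. The terms with $g\le g_0$ are bounded by a constant. By (3.5), with probability at least $1-\tau$ the sum of the other terms has norm at most $\tau b_n$ for all $k\le n$. Let $n\to\infty$ and then $g_0\to\infty$. $\square$

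**Example 3.1.** Let $f_k=e_k-e_{k-1}$, where the $e_k$ are i.i.d. symmetric signs, and let $\varepsilon<1/2$. For any $b_n\to\infty$ we obtain a non-zero stationary m.d. sequence with $\max_{k\le n}|S_k|=o(b_n)$ in probability. Taking $b_n=\sqrt n$ shows that (2.4) is also attained at $p=1$.

**Example 3.2.** Let $f$ be the sequence of unit increments of a fractional Brownian motion with any Hurst index $H\in(0,1)$, and let $b_n=n^H$. We obtain a martingale with stationary ergodic differences whose polygonal lines, divided by $n^H$, converge in distribution in $C[0,1]$ to that fractional Brownian motion. For $H\ne1/2$ this limit is not even a semimartingale.

## 4. CLT and invariance principle in Banach spaces.

Recall that $B$ has *cotype 2* if there is a constant $c$ such that
$$
\sum_i\|y_i\|^2\le c\,\mathbf E\Big\|\sum_i g_iy_i\Big\|^2
$$
for all finite families $(y_i)$ in $B$. Here the $g_i$ are independent standard normal variables. This is equivalent to the definition with random signs [13, Section 9.2].

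We use two published facts about spaces of cotype 2.

- Every pregaussian vector has a square integrable norm [13, Proposition 9.25].
- Every stationary ergodic m.d. sequence with pregaussian, square integrable terms satisfies the invariance principle [6, Proposition 3.2].

**Theorem 4.1.** *Let $(\xi_k)$ be a stationary m.d. sequence in $B$ with $\mathbf E\|\xi_0\|^p<\infty$, $1<p<2$. Suppose that $\{\eta_n:n\in\Lambda\}$ is tight for some $\Lambda$ with $\overline{\operatorname{dens}}\,\Lambda>2/p-1$. Then $\xi_0$ is pregaussian, and along $\Lambda$ the vectors $\eta_n$ converge in distribution to the Gaussian vector $G$ of (1.1). In particular, tightness of the whole sequence is equivalent to the CLT.*

*If $B$ has cotype 2, then under the same moment assumption the following are equivalent: tightness along such a set $\Lambda$; $\xi_0$ is pregaussian; the CLT; the invariance principle.*

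**Proof.** Let $b^*\in B^*$. Corollary 2.1, applied to $b^*(\xi_k)$, gives $\mathbf E\,b^*(\xi_0)^2<\infty$. By the Billingsley–Ibragimov theorem, $b^*(\eta_n)$ converges to the centered normal law with this variance.

Weak limit points along $\Lambda$ exist by tightness. Each has these one-dimensional images, so they all coincide with a Gaussian law satisfying (1.1). The last assertion follows from the two quoted facts. $\square$

Thus, for stationary ergodic differences with a moment of order $p>1$, both the standing assumptions of [15] and its covariance formula follow from tightness.

For i.i.d. summands the CLT implies the invariance principle in every separable Banach space, by a theorem of Kuelbs [12]. For martingales this depends on the geometry of the space.

**Theorem 4.2.** *The following are equivalent.*

(a) *$B$ has cotype 2.*

(b) *Every stationary ergodic m.d. sequence in $B$ that has a finite moment of some order $p>1$ and satisfies the CLT also satisfies the invariance principle.*

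*If $B$ does not have cotype 2, there is a counterexample to* (b) *with $\mathbf E\|\xi_0\|^p<\infty$ for all $p<2$.*

**Proof.** Theorem 4.1 shows that (a) implies (b). Suppose that (a) fails.

**1.** For every $\gamma>0$ there are a finitely supported symmetric law $\nu$ on the unit sphere of $B$ and a constant $K$ such that i.i.d. vectors with law $\nu$ satisfy
$$
\mathbf E\|x_1+\dots+x_r\|\le\gamma\sqrt r+K,\qquad r\ge0. \tag{4.1}
$$
Indeed, choose non-zero $y_i$ with $\sum\|y_i\|^2=1$ and $\mathbf E\|\sum g_iy_i\|<\gamma$. Give mass $\|y_i\|^2/2$ to each of $\pm y_i/\|y_i\|$. By the finite-dimensional CLT and uniform integrability,
$$
r^{-1/2}\,\mathbf E\|x_1+\dots+x_r\|\to\mathbf E\Big\|\sum g_iy_i\Big\|,
$$
which gives (4.1).

**2.** Fix $0<\delta<1$ and $1\le p<2$. We construct an integer $m\ge8/\delta$ and a bounded stationary m.d. sequence $\zeta$, with values in a finite-dimensional subspace, such that
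$$
\|\zeta_0\|_{L_p}\le\delta,\qquad\mathbf P\Big(\max_{1\le k\le m}\|\zeta_k\|\ge\sqrt m\Big)\ge\frac12, \tag{4.2}
$$
$$
\sup_{n\ge1}\mathbf P\big(\|S_n(\zeta)\|>\delta\sqrt n\big)\le\delta. \tag{4.3}
$$

Take an integer $J\ge8/\delta$, and put $\tau=\delta^2/(8J)$, $R_0=0$ and $h_0=1$. For $j=1,\dots,J$ choose, in this order:

- $h_j\ge\max(h_{j-1},4R_{j-1}/\delta)$;
- $\nu_j$ and $K_j$ as in (4.1), with $\gamma=\tau h_j^{-1/2}$;
- $R_j>R_{j-1}$ with $R_j\ge(K_jh_j/\tau)^2$.

None of these depends on $m$. Given $m$, take the following independent objects: labelled runs with distinct prime lengths $T_j\ge R_jm$; i.i.d. Bernoulli variables $\alpha_k$ with mean $1/m$; i.i.d. uniform variables $U_k$; and, for each $j$, i.i.d. vectors $x_k^{(j)}$ with law $\nu_j$. Define
$$
v_k=\sqrt m\,\alpha_kx_k^{(\ell_k)},\qquad z_k=v_{k-1}h_{\ell_{k-1}}\mathbf 1\{U_k\le1/h_{\ell_{k-1}}\},\qquad\zeta_k=v_k-v_{k-1}+z_k .
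$$
With the filtration described in Section 3, $\mathbf E(v_k\mid\mathcal F_{k-1})=0$ and $\mathbf E(z_k\mid\mathcal F_{k-1})=v_{k-1}$. So $\zeta$ is an m.d. sequence.

We have $\mathbf E\|\zeta_0\|^p\le2(h_J+2)^pm^{p/2-1}$. Fix $m\ge8/\delta$ so large that this is at most $\delta^p$.

The event that $\alpha_0=0$ and $\alpha_k=1$ for some $1\le k\le m$ has probability at least $\frac78(1-e^{-1})>\frac12$. On this event, at the first such $k$, we have $\zeta_k=v_k$ and $\|\zeta_k\|=\sqrt m$. This proves (4.2).

**3.** To prove (4.3), write
$$
S_n(\zeta)=v_n-v_0+\sum_{i=1}^JZ_n^{(i)},\qquad Z_n^{(i)}=\sum_{k=1}^nz_k\mathbf 1\{\ell_{k-1}=i\}.
$$
The vector $Z_n^{(i)}$ is $h_i\sqrt m$ times a sum of vectors $x^{(i)}_{k-1}$ over a random set of indices. This set is independent of the vectors and has expected size $n/(Jmh_i)$. By (4.1),
$$
\mathbf E\|Z_n^{(i)}\|\le\tau\sqrt n+K_ih_i\sqrt m\le2\tau\sqrt n\qquad\text{if }n\ge R_im. \tag{4.4}
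$$

Choose $j$ with $R_{j-1}m\le n<R_jm$, where $R_{J+1}=\infty$. Each of the following events has probability at most $\delta/4$; terms with index above $J$ are absent.

- $\sum_{i<j}\|Z_n^{(i)}\|>\delta\sqrt n$. By (4.4), its probability is at most $2J\tau/\delta$.
- $Z_n^{(j)}\ne0$. By (3.1), its probability is at most $2/J$.
- $Z_n^{(i)}\ne0$ for some $i>j$. Its probability is at most $n/(mh_{j+1})\le R_j/h_{j+1}$.
- $v_n\ne v_0$. Its probability is at most $2/m$.

Outside these events $\|S_n(\zeta)\|\le\delta\sqrt n$. This proves (4.3).

**4.** For $g\ge1$ take independent sequences $\zeta^{(g)}$ as above, with $\delta=2^{-g}$, $p=2-1/g$ and corresponding integers $m_g$. Then $\xi=\sum_g\zeta^{(g)}$ converges in every $L_p$, $p<2$. It is a stationary m.d. sequence on a mixing system.

By (4.3), for all $n$ and $g_0$, with probability at least $1-2^{-g_0}$ the vector $\eta_n$ lies within $2^{-g_0}$ of
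$$
n^{-1/2}\sum_{g\le g_0}S_n(\zeta^{(g)}).
$$
For fixed $g_0$ these vectors lie in a finite-dimensional space and are bounded in $L_2$. Hence $(\eta_n)$ is tight, and the CLT holds by Theorem 4.1.

Condition now on $\zeta^{(g)}$, on the event in (4.2), and take the first $1\le k\le m_g$ with $\|\zeta_k^{(g)}\|\ge\sqrt{m_g}$. By independence and stationarity, the conditional mean of $\|\xi_k-\zeta_k^{(g)}\|$ is at most $1$. Therefore
$$
\mathbf P\Big(\max_{1\le k\le m_g}\|\xi_k\|\ge\sqrt{m_g}-2\Big)\ge\frac14,\qquad m_g\to\infty .
$$
The invariance principle would imply $\max_{1\le k\le n}\|\xi_k\|/\sqrt n\to0$ in probability. So it fails. $\square$

**Example 4.1.** If $X$ is an infinite compact metric space, then $C(X)$ contains a copy of $c_0$ and does not have cotype 2. On every such $X$ there are therefore stationary ergodic martingale difference fields, continuous in $x\in X$, that satisfy the uniform CLT but not the invariance principle. Their supremum norm has all moments of order below 2.

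## 5. Concluding remarks.

The constant $2/p-1$ is exact for upper logarithmic averages. For differences in $L_p$ with infinite variance, it also bounds $\liminf_n\mathbf P(|\eta_n|\le C)$. The example in Theorem 2.2 uses widely separated ranges of $n$, so it does not show sharpness for this lower limit. We do not know the best constant there.

The results above give necessary conditions and describe what fails without a moment above the first. They do not determine the best entropy exponent in the sufficient conditions of [15].
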